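\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\DIS}{\mathrm{DIS}}
\newcommand{\indic}[1]{\mathbf{1}\{#1\}}

\title{\textbf{An exchangeability proof for oracle-efficient\\ online multi-group learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}

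\begin{document}
\maketitle

\begin{abstract}
We consider online multi-group learning, where one sequence of predictions must compete with the best hypothesis on each of many overlapping groups. Deng, Hsu, and Liu gave an oracle-efficient algorithm with regret $O(\sqrt{dT\log T/\sigma}+\alpha T)$ on every group, for $\sigma$-smooth contexts, classes of VC dimension $d$, and an oracle with error $\alpha$. Their proof is a reduction to a theorem on Gaussian follow-the-perturbed-leader. In this paper, we prove their result directly, for the same algorithm, in under two pages. The main step adds one example to the perturbation and uses its exchangeability with the others. The only outside results needed are the Sauer--Shelah lemma and the bound on the expected maximum of finitely many Gaussians. With the textbook chaining bound in their place, the proof gives the sharper rate $O(\sqrt{dT}\,\sigma^{-1/4})$ for every $\alpha\le1$.
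\end{abstract}

\section{Introduction}\label{sec:intro}

We consider the online multi-group learning problem of \cite{BL20}. A learner predicts labels for contexts $x_1,\dots,x_T$ and is judged separately on each group $g$ in a family $\cG$ of subsets of the context space. On the rounds with $x_t\in g$, it should do almost as well as the hypothesis in a class $\cH$ that is best for those rounds. When $\cG$ and $\cH$ are too large to list, the learner must reach them through an optimization oracle.

The main theorem of Deng, Hsu, and Liu \cite[Theorem~4.1]{DHL24} shows that this is possible if the contexts are smooth, even with adversarial labels. Their algorithm samples group-hypothesis pairs by follow-the-perturbed-leader (FTPL) and responds to the sample by solving a small linear program. Their proof has two layers. The first uses the adversary-moves-first framework of \cite{LNPR22}, the minimax theorem, and a concentration bound to reduce multi-group regret to the regret of FTPL. The second, which holds most of the difficulty, is the FTPL theorem of \cite{BDGR22}, whose proof must be adapted from binary to ternary-valued functions. We replace both layers with a short direct argument.

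\subsection{Summary of Results}\label{sec:results}

We leave the algorithm of \cite{DHL24} unchanged and prove one inequality for it (Theorem~\ref{thm:main}). This gives the following.
\begin{enumerate}
\item \textbf{A short proof of the full theorem.} We obtain regret $O(\sqrt{dT\log T/\sigma}+\alpha T)$ for infinite $\cG$ and $\cH$, any bounded loss, an adaptive adversary, and an approximate oracle (Corollary~\ref{cor:main}). The proof invokes no existing regret bound, and it uses no coupling, concentration inequality, or minimax theorem.
\item \textbf{A stronger guarantee from the same proof.} For $\alpha\le1$, the expected regret of the \emph{worst} group is $O(\sqrt{dT}\,\sigma^{-1/4})$, with no logarithm and no $\alpha T$ term. This takes $O(\sqrt T)$ oracle calls per round, where the original analysis takes more than $T$.
\end{enumerate}

The saving comes from the stability step. Earlier analyses of Gaussian FTPL prove stability on the points that carry the noise, and then need a separate argument to pass to a fresh context. We treat the fresh context as one more noisy point, reweighted by its density, and the two steps become a single identity (Lemma~\ref{lem:stability}). Table~\ref{tab:summary} compares the ingredients.

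\begin{table}[t]
\centering\small
\begin{tabular}{p{1.9cm}p{3.3cm}p{2.9cm}p{6.4cm}}
\toprule
Work & Setting & Regret & Tools for FTPL stability\\
\midrule
\cite{DHL24}, via \cite{BDGR22} & Smooth, multi-group & $O(\sqrt{dT\log T/\sigma})$ & Anti-concentration for Gaussian processes, then a generalization bound\\[2pt]
\cite{HHSY22} & Smooth, one group & $\tilde O(\sqrt{dT}\,\sigma^{-1/4})$ & Poissonization, then a generalization bound by coupling\\[2pt]
\cite{Oko26a}, via \cite{BH26} & I.i.d., multi-group, unknown distribution & $\tilde O(\sqrt{dT})$ & Empirical disagreement, then a Gaussian change of measure and a union bound\\[2pt]
\cite{VBRS26} & Smooth, one group, unknown base measure & $\tilde O(d\sqrt{T/\sigma})$ & Comparison with exponential weights on a cover, then a surprise lemma\\[2pt]
This paper & Smooth, multi-group & $O(\sqrt{dT}\,\sigma^{-1/4})$ & Exchangeability of $n+1$ examples\\
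\bottomrule
\end{tabular}
\caption{FTPL analyses for classes of VC dimension $d$, stated for an exact oracle; $\tilde O$ hides logarithmic factors. The learners in the third and fourth rows cannot sample from the base measure, and our argument does not cover them.}
\label{tab:summary}
\end{table}

\subsection{Related Work}\label{sec:related}

\cite{BL20} solve the problem for finite classes using sleeping experts \cite{FSSW97}, and \cite{AAK24} remove the enumeration of $\cH$. \cite{DHL24} remove that of $\cG$ as well. Their adaptation of \cite{BDGR22} takes $\|f\|_{L_2}=1$ for every product $f=gh$, although $\|gh\|_{L_2}^2$ is the mass of $g$. Our proof has no need for that step.

Smoothed online learning was developed in \cite{RST11,HRS21}, and oracle-efficient algorithms for it are due to \cite{BDGR22,HHSY22}. The Gaussian perturbation studied here comes from \cite{BDGR22}. The exponent $\sigma^{-1/4}$ was first obtained by \cite{HHSY22} with a Poissonized perturbation, and \cite{DHL24} remark that switching to that perturbation would give the same exponent for groups. Both \cite{BDGR22} and \cite{HHSY22} also give relaxation-based learners for a single group, which they analyze by coupling.

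The closest argument to ours is that of \cite{BH26}, who put Gaussian noise on the observed contexts of an i.i.d.\ sequence. They reduce regret to the mass of the region where nearly leading hypotheses disagree, and we use the same reduction. They bound the empirical mass of this region by Gaussian symmetry and a maximal inequality. The most delicate part of their proof is the transfer to the population mass. \cite{Oko26b} extends their analysis to high probability and to oracles with error at most $1$, and \cite{Oko26a} applies it to multi-group learning with i.i.d.\ contexts. \cite{VBRS26} analyze the same kind of perturbation for smooth contexts. None of these results gives the rate of \cite{DHL24} for smooth contexts.

The remaining ideas we use are also known. The telescoping argument for FTPL is standard \cite{KV05,ALST14}. Following a random awake expert is the specialists rule of \cite{FSSW97}, which \cite{Oko26a} applies to sampled pairs. The bias term $q(1-q)^M$ is familiar from geometric resampling \cite{NB16}, and symmetry between a test point and a sample is the classical leave-one-out principle (see, e.g., \cite{HLW94}). Our contribution is the density-weighted use of that principle on the perturbation in Lemma~\ref{lem:stability}, and the short proof that results.

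\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Contexts lie in $\cX$ and labels in $\cY=\{-1,1\}$. Hypotheses are maps $h:\cX\to\cY$, and groups are identified with their indicators $g:\cX\to\{0,1\}$. Both $\cH$ and $\cG$ have VC dimension at most $d$, where $d\ge1$. We encode a pair $(g,h)$ by its product, so that the value $0$ means ``outside the group'':
\[
\cF:=\{gh: g\in\cG,\ h\in\cH\}\subseteq\{-1,0,1\}^{\cX}.
\]
We write $[m]=\{1,\dots,m\}$ and $(a)_+=\max\{a,0\}$. Logarithms are natural and $T\ge2$. As usual, we assume that the quantities we integrate are measurable. Every objective on $\cF$ below takes finitely many values, so its maximum is attained.

\subsection{Online Multi-Group Learning with Smooth Contexts}

Fix a loss $\ell:\cY\times\cY\to[0,1]$ and a base probability measure $\cB$ on $\cX$ from which the learner can sample.

\begin{definition}[Smoothness]
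For $\sigma\in(0,1]$, a distribution on $\cX$ is \emph{$\sigma$-smooth} if it has a density with respect to $\cB$ that is at most $1/\sigma$.
\end{definition}

Round $t\in[T]$ has three steps.
\begin{enumerate}
\item Knowing the past, Nature picks a $\sigma$-smooth $\mu_t$, draws $x_t\sim\mu_t$, and then picks any $y_t\in\cY$.
\item The learner sees $x_t$ and uses fresh randomness to predict $\hat y_t\in\cY$.
\item The learner sees $y_t$ and pays $\ell(\hat y_t,y_t)$.
\end{enumerate}
The regret on a group $g$, and on the worst group, are
\[
\Reg_T(\cH,g):=\max_{h\in\cH}\sum_{t=1}^T g(x_t)\bigl(\ell(\hat y_t,y_t)-\ell(h(x_t),y_t)\bigr),
\qquad
\Reg_T^*:=\max_{g\in\cG}\Reg_T(\cH,g).
\]
The $t$-th summand depends on $(g,h)$ only through the value of $f=gh$ at $x_t$, and we call it $r_t(f)$. With $R_t:=r_1+\dots+r_t$ and $R_0:=0$, we have $\Reg_T^*=\max_{\cF}R_T\le T$. All values of $r_t$, including $0$, lie between $\ell(\hat y_t,y_t)-1$ and $\ell(\hat y_t,y_t)$. Hence
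\begin{equation}\label{eq:lip}
|r_t(f)-r_t(f')|\le\indic{f(x_t)\ne f'(x_t)}\qquad\text{for all }f,f'\in\cF.
\end{equation}

\subsection{Oracles and Perturbations}

\begin{definition}[Oracles]\label{def:oracle}
An \emph{$\alpha$-approximate $(\cG,\cH)$-oracle} receives a finite weighted sum of terms, each a function of $(g(x),h(x))$ at one point $x$. It returns a pair that maximizes the sum up to an additive error $\alpha\ge0$. An \emph{$\cH$-oracle} performs exact empirical risk minimization over $\cH$.
\end{definition}

As in \cite{DHL24}, the oracle's answer is a function of its input. We also allow it fresh random coins. For $n\in\mathbb N$ and $\eta>0$, a \emph{perturbation} is the random function
\begin{equation}\label{eq:pert}
\pi(f):=\frac{\eta}{\sqrt n}\sum_{j=1}^n\gamma_jf(z_j),
\qquad z_j\sim\cB,\quad\gamma_j\sim N(0,1),\quad\text{all independent.}
\end{equation}

The classes enter our analysis through one number. Let $\kappa$ be the least constant such that
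\begin{equation}\label{eq:kappa}
\EE_\gamma\max_{f\in\cF}\sum_{j=1}^m u_j\gamma_jf(z_j)\le\kappa\,\|u\|_2
\qquad\text{for all }m\le n+1,\ z\in\cX^m,\ u\in\RR^m.
\end{equation}
By the Sauer--Shelah lemma, each of $\cG$ and $\cH$ has at most $(m+1)^d$ restrictions to $m$ points, so $\cF$ has at most $(m+1)^{2d}$. The maximum of $N$ centered Gaussians, each of variance at most $v$, has mean at most $\sqrt{2v\log N}$. Therefore
\begin{equation}\label{eq:sauer}
\kappa\le2\sqrt{d\log(n+2)}.
\end{equation}
Standard chaining improves this to $\kappa=O(\sqrt d)$ (Appendix~\ref{app:chaining}).

\section{Group Oracle-Efficiency via Exchangeability}\label{sec:main}

Algorithm~\ref{alg:main} is Algorithm~1 of \cite{DHL24} in our notation. The problem \eqref{eq:lp} is their two-variable linear program, and its ties may be broken arbitrarily.

\begin{algorithm}[ht]
\caption{The algorithm of Deng, Hsu, and Liu for smooth contexts}\label{alg:main}
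\begin{algorithmic}[1]
\REQUIRE $\eta>0$ and $n,M\in\mathbb N$.
\FOR{$t=1,\dots,T$}
\STATE Observe $x_t$.
\STATE \textbf{$(\cG,\cH)$-player:} For each $i\in[M]$, draw a fresh perturbation $\pi_t^{(i)}$ as in \eqref{eq:pert} and call the $(\cG,\cH)$-oracle on $R_{t-1}+\pi_t^{(i)}$. Let $f_t^{(i)}\in\cF$ be the product of the returned pair.
\STATE \textbf{$\cH$-player:} Find $\cY_t:=\{h(x_t):h\in\cH\}$ with two calls to the $\cH$-oracle. Choose a distribution $p_t$ on $\cY_t$ that minimizes
\begin{equation}\label{eq:lp}
\max_{y\in\cY}\ \sum_{i\in[M]:\,f_t^{(i)}(x_t)\ne0}\Bigl(\EE_{y'\sim p_t}\,\ell(y',y)-\ell\bigl(f_t^{(i)}(x_t),y\bigr)\Bigr).
\end{equation}
\STATE Predict $\hat y_t\sim p_t$ and observe $y_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
If $\alpha\le1$ and $\eta\ge\sqrt n$, then against every $\sigma$-smooth Nature, Algorithm~\ref{alg:main} satisfies
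\[
\EE[\Reg_T^*]\le\kappa\eta+\frac TM+\frac{13\,\kappa T}{\sqrt{\sigma n}}.
\]
\end{theorem}

\begin{corollary}\label{cor:main}
Let $\alpha\ge0$, $n=\lceil T/\sqrt\sigma\rceil$, and $M\ge\sqrt T$. Against every $\sigma$-smooth Nature, Algorithm~\ref{alg:main} satisfies the following.
\begin{enumerate}
\item[(a)] If $\eta=\sqrt n$, then $\EE[\Reg_T^*]\le31\sqrt{dT\log(4T)/\sigma}+\alpha T$.
\item[(b)] If $\eta=\sqrt n$ and $\alpha\le1$, then $\EE[\Reg_T^*]=O(\sqrt{dT}\,\sigma^{-1/4})$.
\item[(c)] If $\eta=\sqrt{T\log(T/\sigma)/\sigma}$, then $\EE[\Reg_T^*]=O(\sqrt{dT\log T/\sigma}+\alpha T)$.
\end{enumerate}
\end{corollary}

Since $\Reg_T(\cH,g)\le\Reg_T^*$ for every $g$, part~(a) proves Theorem~4.1 of \cite{DHL24}. It needs only the elementary bound \eqref{eq:sauer}. Parts (b) and (c) use the chaining bound, and part~(c) covers the particular parameters given in Appendix~B of \cite{DHL24}.

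\paragraph{Technical details.}
Call $f\in\cF$ a \emph{near-leader} of an objective $V:\cF\to\RR$ if $V(f)\ge\max V-1$, and define
\[
\DIS(V):=\{x\in\cX: f(x)\ne f'(x)\text{ for some near-leaders }f,f'\text{ of }V\}.
\]
The proof, given in full in Appendix~\ref{app:main}, has one step for each term of the bound.

First, the oracle's answer before a round and the exact leader after it are both near-leaders. They therefore gain the same amount unless $x_t$ lies in the disagreement region. This handles the oracle's error and the arrival of new data together, and telescoping costs $\kappa\eta$.

Second, the $\cH$-player does at least as well as a random sampled pair whose group contains $x_t$. A further sample can gain on average only if it is the sole one whose group contains $x_t$, which has probability at most $1/M$.

Finally, suppose that we add an example $(z_0,\gamma_0)$ to the perturbation. If $z_0$ is in the disagreement region, then $\gamma_0$ has constant covariance with the new leader's value at $z_0$. The $n+1$ examples are exchangeable, and their covariances sum to at most $\kappa\sqrt{n+1}$. So the region has $\cB$-mass $O(\kappa/\sqrt n)$. Weighting each example by the density of $\mu_t$ bounds its $\mu_t$-mass, at the cost of a factor $\sigma^{-1/2}$.

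\section{Extensions to Other Settings}\label{sec:other}

The proof uses little about the model, so it extends in three ways. None of them is needed for Section~\ref{sec:main}.

\textbf{Square-integrable densities.} Smoothness is used only through the inequality $\EE_{\cB}[(d\mu_t/d\cB)^2]\le1/\sigma$. Theorem~\ref{thm:main} and Corollary~\ref{cor:main} hold under this weaker assumption.

\textbf{Multi-class labels.} For $\cY=[K]$, the products $gh$ take values in $\{0,\dots,K\}$ and \eqref{eq:lip} still holds. Lemma~\ref{lem:stability} requires only that distinct values differ by at least $1$. So Theorem~\ref{thm:main} holds as stated, with $\kappa$ defined by \eqref{eq:kappa} for this class and with $K$ calls to the $\cH$-oracle per round.

\textbf{A stronger adversary.} With more samples, we can let Nature see $p_t$ and control the oracle's errors. The proof is in Appendix~\ref{app:strong}.

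\begin{proposition}\label{prop:strong}
Suppose that the oracle's answers are arbitrary $\alpha$-approximate maximizers, and that they and $y_t$ may depend on everything preceding the draw of $\hat y_t$. Then Theorem~\ref{thm:main} holds with $4T/\sqrt M$ in place of $T/M$.
\end{proposition}

\section{Conclusion and Future Work}

The regret bound of \cite{DHL24} follows from a telescoping sum, one extra oracle call, and one extra perturbation example. The last step needs the perturbation points to be independent of the history. This fails when the noise is placed on observed contexts, as in \cite{BH26,VBRS26}, and it would be useful to have an equally short proof there. Our argument also does not answer the question, raised in \cite{DHL24}, of regret that scales with the number of rounds in each group when the classes are infinite.

\clearpage
\appendix

\section{Proof of Main Theorem \ref{thm:main}}\label{app:main}

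\subsection{Decomposing the regret}

For the analysis only, draw one perturbation $\pi$ independently of the entire interaction. Set $V_t:=R_t+\pi$, and let $f_t^{(0)}\in\cF$ be the oracle's answer on $V_{t-1}$.

\begin{lemma}\label{lem:decomp}
If $\alpha\le1$, then
\[
\EE[\Reg_T^*]\le\kappa\eta+\sum_{t=1}^T\EE\bigl[r_t(f_t^{(0)})\bigr]+\sum_{t=1}^T\PP\bigl[x_t\in\DIS(V_{t-1})\bigr].
\]
\end{lemma}

\begin{proof}
Let $f_t^+$ maximize $V_t=V_{t-1}+r_t$. By \eqref{eq:lip}, $f_t^+$ is a near-leader of $V_{t-1}$. So is $f_t^{(0)}$, because $\alpha\le1$. Using \eqref{eq:lip} again,
\begin{equation}\label{eq:step}
\max V_t-\max V_{t-1}\le r_t(f_t^+)\le r_t(f_t^{(0)})+\indic{x_t\in\DIS(V_{t-1})}.
\end{equation}
Sum over $t$ and take expectations. The left side becomes $\EE\max V_T-\EE\max\pi$. Since $\pi$ is centered and independent of $R_T$, we have $\EE\max V_T\ge\EE\max R_T=\EE[\Reg_T^*]$. By \eqref{eq:kappa}, $\EE\max\pi\le\kappa\eta$.
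\end{proof}

\subsection{The hypothesis player}

\begin{lemma}\label{lem:response}
For every $t\in[T]$, $\EE[r_t(f_t^{(0)})]\le1/M$.
\end{lemma}

\begin{proof}
Condition on the past and on $(x_t,y_t)$. The values $a_i:=f_t^{(i)}(x_t)$, $0\le i\le M$, are then i.i.d., and $a_0$ is independent of $\hat y_t$. Let $q:=\PP[a_0\ne0]$. If $q=0$, then $r_t(f_t^{(0)})=0$, so assume $q>0$. Put
\[
L:=\EE[\ell(a_0,y_t)\mid a_0\ne0],\qquad A:=\{i\in[M]:a_i\ne0\}.
\]
If $A\ne\emptyset$, the empirical distribution of $(a_i)_{i\in A}$ is supported on $\cY_t$ and makes \eqref{eq:lp} zero. The minimizer $p_t$ therefore satisfies
\[
\EE_{y'\sim p_t}\,\ell(y',y_t)\le\frac1{|A|}\sum_{i\in A}\ell(a_i,y_t),
\]
and given $A$, the right side has mean $L$. The event $A=\emptyset$ has probability $(1-q)^M$, so $\EE\,\ell(\hat y_t,y_t)\le L+(1-q)^M$. Hence
\[
\EE[r_t(f_t^{(0)})]=q\bigl(\EE\,\ell(\hat y_t,y_t)-L\bigr)\le q(1-q)^M\le qe^{-qM}\le1/M.\qedhere
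\]
\end{proof}

\subsection{The group-hypothesis player}

\begin{lemma}\label{lem:stability}
Fix a function $R:\cF\to\RR$ with finitely many values and a $\sigma$-smooth distribution $\mu$. Let $\pi$ be a perturbation with $\eta\ge\sqrt n$, and let $x\sim\mu$ be independent of $\pi$. Then
\[
\PP[x\in\DIS(R+\pi)]\le\frac{13\,\kappa}{\sqrt{\sigma n}}.
\]
\end{lemma}

\begin{proof}
Write $V:=R+\pi$ and $\tau:=\eta/\sqrt n\ge1$. Draw one more independent example $(z_0,\gamma_0)\sim\cB\otimes N(0,1)$, and let $f^*$ maximize
\begin{equation}\label{eq:augmented}
V(f)+\tau\gamma_0f(z_0)=R(f)+\tau\sum_{j=0}^n\gamma_jf(z_j).
\end{equation}
Given the points $z_j$, functions that differ on them can tie only if $(\gamma_0,\dots,\gamma_n)$ lies in one of finitely many hyperplanes. So the vector $(f^*(z_j))_{j=0}^n$ is almost surely unique. Since \eqref{eq:augmented} is symmetric in the $n+1$ i.i.d.\ examples, the triples $(z_j,\gamma_j,f^*(z_j))$ all have the same law.

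Fix $V$ and $z_0$, and let $f$ maximize $V$. If $z_0\in\DIS(V)$, choose a near-leader $f'$ with $f'(z_0)\ne f(z_0)$; otherwise let $f':=f$. We have $V(f^*)\le V(f)\le V(f')+1$, yet $f^*$ scores at least as much as $f$ and $f'$ in \eqref{eq:augmented}. Thus $\gamma_0f^*(z_0)\ge\gamma_0f(z_0)$ and $\gamma_0f^*(z_0)\ge\gamma_0f'(z_0)-1/\tau$. As $\tau\ge1$, these give
\[
\gamma_0f^*(z_0)\ge\gamma_0f(z_0)+\bigl(\gamma_0(f'(z_0)-f(z_0))-1\bigr)_+.
\]
Average over $\gamma_0$, on which $f$ and $f'$ do not depend. The first term on the right has mean zero. Also $|f'(z_0)-f(z_0)|\ge1$ when $z_0\in\DIS(V)$, the law of $\gamma_0$ is symmetric, and $\EE(\gamma_0-1)_+=0.083\ldots>1/13$. Therefore
\begin{equation}\label{eq:cov}
\indic{z_0\in\DIS(V)}\le13\,\EE_{\gamma_0}[\gamma_0f^*(z_0)].
\end{equation}

Now multiply \eqref{eq:cov} by $w(z_0)$, where $w:=d\mu/d\cB$, and take expectations:
\begin{align*}
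\tfrac1{13}\,\PP[x\in\DIS(V)]
&\le\EE\bigl[w(z_0)\gamma_0f^*(z_0)\bigr]\\
&=\frac1{n+1}\,\EE\sum_{j=0}^nw(z_j)\gamma_jf^*(z_j) &&\text{(the triples have the same law)}\\
&\le\frac{\kappa}{n+1}\,\EE\Bigl[\Bigl(\sum_{j=0}^nw(z_j)^2\Bigr)^{1/2}\Bigr] &&\text{(by \eqref{eq:kappa}, given $z_0,\dots,z_n$)}\\
&\le\frac{\kappa}{\sqrt{\sigma(n+1)}}.
\end{align*}
The last step is Jensen's inequality together with $\EE_{\cB}[w^2]\le\EE_{\cB}[w]/\sigma=1/\sigma$.
\end{proof}

\subsection{Combining the bounds and choosing the parameters}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given the past, $R_{t-1}$ and $\mu_t$ are fixed, $\pi$ still has the law \eqref{eq:pert}, and $x_t\sim\mu_t$ is independent of $\pi$. So Lemma~\ref{lem:stability} gives $\PP[x_t\in\DIS(V_{t-1})]\le13\kappa/\sqrt{\sigma n}$. Substitute this and Lemma~\ref{lem:response} into Lemma~\ref{lem:decomp}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
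If $\alpha>1$, then $\Reg_T^*\le T\le\alpha T$, so assume $\alpha\le1$. Note that $T/\sqrt\sigma\le n\le2T/\sqrt\sigma$. For $\eta=\sqrt n$, Theorem~\ref{thm:main} gives
\[
\EE[\Reg_T^*]\le15\,\kappa\sqrt T\,\sigma^{-1/4}+\sqrt T.
\]
Part~(a) follows from \eqref{eq:sauer} and $\log(n+2)\le\log(4T/\sqrt\sigma)\le\log(4T)/\sqrt\sigma$. Part~(b) follows from $\kappa=O(\sqrt d)$.

In part~(c), the bound $\Reg_T^*\le T$ suffices if $T<8$ or $\sigma<1/T$. Otherwise $2\le\log(T/\sigma)\le2\log T$, so $n\le\eta^2\le2T\log T/\sigma$. Apply Theorem~\ref{thm:main} with $\kappa=O(\sqrt d)$.
\end{proof}

\section{Details for the Refinements}

Nothing in this appendix is needed for Theorem~\ref{thm:main} or Corollary~\ref{cor:main}(a).

\subsection{The chaining bound}\label{app:chaining}

We use two textbook facts, in which $C$ is an absolute constant.
\begin{itemize}
\item For every probability measure $Q$ and $\varepsilon\in(0,1)$, a $\{0,1\}$-valued class of VC dimension at most $d$ has an $\varepsilon$-cover in $L_2(Q)$ of size at most $(2/\varepsilon)^{Cd}$ \cite[Theorem~8.3.18]{Ver18}.
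\item A centered Gaussian process has expected supremum at most $C\int_0^\infty\sqrt{\log N(\varepsilon)}\,d\varepsilon$, where $N(\varepsilon)$ is the covering number of its index set in the canonical metric \cite[Theorem~8.1.3]{Ver18}.
\end{itemize}
In \eqref{eq:kappa}, normalize $\|u\|_2=1$. The canonical metric is then that of $L_2(Q)$ for $Q=\sum_ju_j^2\delta_{z_j}$, and $\cF$ has diameter at most $2$. Since $|gh-g'h'|\le|g-g'|+|h-h'|$, $\varepsilon$-covers of $\cG$ and of $\{(1+h)/2:h\in\cH\}$ yield a $3\varepsilon$-cover of $\cF$. Hence
\[
\kappa\le C\int_0^2\sqrt{2Cd\log(6/\varepsilon)}\,d\varepsilon=O(\sqrt d).
\]

\subsection{Proof of Proposition~\ref{prop:strong}}\label{app:strong}

Fix $t$. For $(y',y)\in\cY^2$, let $D_i(y',y)\in[-1,1]$ be the value that
\[
\max\bigl(R_t+\pi_t^{(i)}\bigr)-\max\bigl(R_{t-1}+\pi_t^{(i)}\bigr)
\]
would take if $(\hat y_t,y_t)=(y',y)$. Given the past and $x_t$, the functions $D_1,\dots,D_M$ are i.i.d., since they do not involve the round's oracle answers. Let $D$ be their mean. At each of the four arguments, their average has variance at most $1/M$. So
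\[
\EE[\max V_t-\max V_{t-1}]=\EE\,D(\hat y_t,y_t)\le\frac1M\sum_{i=1}^M\EE\,D_i(\hat y_t,y_t)+\frac4{\sqrt M}.
\]
The argument for \eqref{eq:step}, applied to $\pi_t^{(i)}$, gives
\[
D_i(\hat y_t,y_t)\le r_t(f_t^{(i)})+\indic{x_t\in\DIS(R_{t-1}+\pi_t^{(i)})}.
\]
The minimum of \eqref{eq:lp} is at most zero: either its sum is empty, or the empirical distribution from Lemma~\ref{lem:response} makes it zero. Thus $\EE\sum_ir_t(f_t^{(i)})\le0$. Bound the expectation of each indicator by Lemma~\ref{lem:stability}, and telescope as in Lemma~\ref{lem:decomp}.\qed

\end{document}
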